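# The Complexity of Solving $L_\infty$-Constrained Robust MDPs for All Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of a robust Markov decision process (RMDP) depends on a robustness budget that is rarely known in advance. For $L_\infty$-constrained ambiguity sets, a homotopy method computes nature's response within one Bellman update for all budgets in quasi-linear time. This paper determines whether the whole RMDP can also be solved efficiently for all budgets. In the worst case it cannot, even with two actions, one common budget, and any fixed rational discount factor. Exponentially many policies can be optimal, and it is NP-hard to decide whether an action is used anywhere in a given range of budgets. Covering all budgets to accuracy $\epsilon$ can require $\epsilon^{-1+\delta}$ policies, for any $\delta>0$, with only polylogarithmically many states. Grid search therefore has the optimal exponent. In contrast, when the rewards are perturbed by noise of width $1/\phi$, the expected number of breakpoints of the exact path is linear in $\phi$ and polynomial in the problem size and the horizon. A bisection method locates them in expected time polylogarithmic in the precision, and the exponent of $\phi$ is optimal. These results hold for both SA- and S-rectangular sets.

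## 1 Introduction

Markov decision processes (MDPs) describe sequential decisions under known transition probabilities. When these probabilities come from data, robust MDPs (RMDPs) guard against estimation errors by optimizing the return for the least favorable transitions in an *ambiguity set* (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann, Kuhn, and Rustem, 2013).

The size of the ambiguity set is controlled by a budget $\kappa$. A small budget offers little protection, and a large one yields a conservative policy. Because the right value is seldom known, one solves the RMDP for many budgets and compares the results. We call the object explored in this way, the optimal value function and policy as functions of $\kappa$, the *robustness path*.

Existing algorithms treat one budget at a time. Fast Bellman updates are available for many ambiguity sets (Ho, Petrik, and Wiesemann, 2018, 2026). For SA-rectangular $L_\infty$ sets, policy iteration is strongly polynomial at a fixed discount factor (Asadi et al., 2026; see also Zhong and Ye, 2026). The work closest to ours is that of Behzadian, Petrik, and Ho (2021). They show that, for a *fixed* value function on $S$ states, nature's response has $\mathcal O(S)$ linear pieces in the budget, and they compute all of them in quasi-linear time. This suggests that a homotopy method might follow the entire RMDP, as such methods do for the Lasso. To our knowledge, the complexity of this path has not been determined.

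Our main contribution is to determine it, for both SA- and S-rectangular $L_\infty$ sets. In the worst case, the path visits $2^{\Omega(S)}$ policies, and it is NP-hard to decide whether a given action appears on a given part of it. The worst-case number of policies needed to cover the path to accuracy $\epsilon$ has exponent exactly one in $1/\epsilon$. After a perturbation of the rewards, the exact path has polynomially many pieces and can be computed efficiently. For SA-rectangular sets with $A$ actions and discount factor $\gamma$, the optimal policy changes at most $2\phi SA/(1-\gamma)$ times in expectation. This last bound also holds for $L_p$, KL, and Wasserstein balls, and it is nearly tight in $\phi$, $S$, and $A$ simultaneously.

Exponentially long paths are known for parametric linear programs (Murty, 1980), support vector machines (Gärtner, Jaggi, and Maria, 2012), and the Lasso (Mairal and Yu, 2012). Those convex problems admit approximate paths with $\mathcal O(\epsilon^{-1/2})$ pieces (Giesen et al., 2012; Mairal and Yu, 2012), which we show is impossible for RMDPs. Our constructions use the familiar idea of composing folding maps (see, e.g., Telgarsky, 2016). The hardness result is in the spirit of results on simplex paths (Disser and Skutella, 2015; Fearnley and Savani, 2015). The new obstacle is that the budget acts on every transition at once, and nature may move probability to any state. The parts of a construction therefore cannot be isolated from the parameter or from each other.

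Our upper bounds belong to smoothed analysis (Spielman and Teng, 2004). It has been applied to parametric flows (Brunsch et al., 2015), the Lasso path (Li and Singer, 2018), and deterministic games (Loff and Skomra, 2024). We adapt the threshold argument behind the isolation lemma (Mulmuley, Vazirani, and Vazirani, 1987; Beier and Vöcking, 2006). S-rectangular sets require more, because the policies are randomized and the breakpoints of nature's response move with the value function.

Section 2 defines the model. Section 3 presents the worst-case results, and Section 4 presents the smoothed bounds and the algorithm. The proofs are in Appendix A.

*Notation:* $\Delta^S$ is the probability simplex in $\mathbb R^S$, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the $L_\infty$-norm, and $x_+=\max\{x,0\}$.

## 2 Preliminaries: Robust MDPs

An RMDP has $S$ states, $A\ge2$ actions, rewards $r_{s,a}\in[0,1]$, nominal transitions $\bar p_{s,a}\in\Delta^S$, an initial distribution $p_0$, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Nature's response with budget $\xi\geq0$ is

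$$
\sigma_{s,a}(\xi,v)=\min\{p^\mathsf Tv \mid p\in\Delta^S,\ \|p-\bar p_{s,a}\|\le\xi\},\qquad q_{s,a}(\xi,v)=r_{s,a}+\gamma\,\sigma_{s,a}(\xi,v). \tag{1}
$$

In each state, nature picks an allocation $\xi\in\Xi_\kappa$ of the budget to the actions. The set is $\Xi_\kappa=[0,\kappa]^A$ in the *SA-rectangular* model and $\Xi_\kappa=\{\xi\ge0\mid\sum_a\xi_a\le\kappa\}$ in the *S-rectangular* model. It suffices to consider $\kappa\in[0,\bar\kappa]$, where $\bar\kappa=1$ and $\bar\kappa=A$ respectively. The Bellman operator of a stationary randomized policy $\pi$ and the optimal Bellman operator are

$$
(\mathfrak T^\pi_\kappa v)_s=\min_{\xi\in\Xi_\kappa}\sum_a\pi_{s,a}\,q_{s,a}(\xi_a,v),\qquad
(\mathfrak T_\kappa v)_s=\max_\pi(\mathfrak T^\pi_\kappa v)_s=\min_{\xi\in\Xi_\kappa}\max_a q_{s,a}(\xi_a,v). \tag{2}
$$

The last equality is the minimax theorem. Both operators are monotone $\gamma$-contractions. Their fixed points $v^\pi(\kappa)\le v^\star(\kappa)$ lie in $[0,H]^S$ and are non-increasing in $\kappa$. The robust return is $\rho(\pi,\kappa)=p_0^\mathsf Tv^\pi(\kappa)$, and its maximum is $\rho^\star(\kappa)=p_0^\mathsf Tv^\star(\kappa)$ (Wiesemann, Kuhn, and Rustem, 2013). Since $v^\pi\le\mathfrak T^\pi_\kappa v^\star$, every state $s$ satisfies

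$$
\rho^\star(\kappa)-\rho(\pi,\kappa)\ \ge\ p_{0,s}\,\big(v^\star-\mathfrak T^\pi_\kappa v^\star\big)_s . \tag{3}
$$

Nature's response has a closed form. Let $v_{(1)}\le\dots\le v_{(S)}$ be the sorted values, and let $\mathcal L_k$ be the set of the $k$ lowest states. Dropping the subscripts $s,a$,

$$
\sigma(\xi,v)=\bar p^\mathsf Tv-\sum_{k=1}^{S-1}\big(v_{(k+1)}-v_{(k)}\big)\min\Big\{k\xi,\ \sum_{i\notin\mathcal L_k}\min\{\bar p_i,\xi\}\Big\}. \tag{4}
$$

Indeed, the outer minimum bounds the mass that nature can add to $\mathcal L_k$. The greedy distribution $p(\xi)$ of Givan, Leach, and Dean (2000), which starts at the lower bounds and fills the lowest states first, attains all these bounds at once.

Thus $\sigma$ is convex and non-increasing in $\xi$, and it equals $\min_iv_i$ for $\xi\ge1$. The distribution $p(\xi)$ depends on $v$ only through its ordering. It is affine between consecutive *knots*, which are the at most $2S$ numbers

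$$
0,\qquad \bar p_1,\dots,\bar p_S,\qquad \max\Big\{\xi\ge0\ \Big|\ \sum_{i\notin\mathcal L_k}\min\{\bar p_i,\xi\}\ge k\xi\Big\}\quad(k=1,\dots,S-1).
$$

By (4), for $v\in[0,H]^S$ both $q_{s,a}$ and $\mathfrak T_\kappa v$ are $SH$-Lipschitz in the budget. Contraction then gives

$$
\|v^\star(\kappa)-v^\star(\kappa')\|\le SH^2\,|\kappa-\kappa'|. \tag{5}
$$

Finally, let $\tau_{s,a}(\kappa,v)$ be the update $(\mathfrak T_\kappa v)_s$ computed with action $a$ deleted. The *gaps* of $(s,a)$ in the SA- and S-rectangular models are, respectively,

$$
g_{s,a}=q_{s,a}(\kappa,v)-\tau_{s,a}(\kappa,v),\qquad\quad g^b_{s,a}=q_{s,a}(b,v)-\tau_{s,a}(\kappa-b,v)\quad(0\le b<\kappa). \tag{6}
$$

In the S-rectangular model we write $g_{s,a}$ for $g^0_{s,a}$. In both models, if $g_{s,a}<0$, then no policy that is greedy for $v$ plays $a$ in $s$.

## 3 Bounding the Robustness Path in the Worst Case

This section shows that the robustness path can be exponentially long and hard to approximate. Section 3.1 turns nature's response into three building blocks, and Section 3.2 assembles them. Throughout, $\gamma\in(0,1)$ is any fixed rational number.

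### 3.1 Building Blocks from Nature's Response

A common budget need not affect the policy at all.

**Example 3.1.** *Consider an SA-rectangular RMDP in which every nominal probability is at least $\kappa$. The sum in (4) is then the same for all $(s,a)$. Hence $v^\star(\kappa)$ is a constant shift of $v^\star(0)$, and the nominal optimal policy remains optimal.*

We use this effect deliberately. Nature will charge nearly the same penalty $8\gamma\kappa$ in most states, and small deviations from this penalty will carry a computation. The penalties are computed with the next lemma, which is a form of the donor and receiver structure of Behzadian, Petrik, and Ho (2021).

**Lemma 3.2.** *Let $\mathcal D$ (donors) and $\mathcal R$ (receivers) be disjoint sets of states of equal size, with $\bar p_i\ge\xi$ on $\mathcal D$. Suppose that for some $\nu$ we have $h_i\le\nu$ on $\mathcal R$, $h_i\ge\nu$ off $\mathcal R$, and $h_i=\nu$ whenever $i\notin\mathcal D\cup\mathcal R$ and $\bar p_i>0$. Then*
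$$\sigma(\xi,h)=\bar p^\mathsf Th-\xi\Big(\sum_{i\in\mathcal D}h_i-\sum_{i\in\mathcal R}h_i\Big).$$

Fix a reference budget $\kappa_0$, and consider budgets with $0<\kappa\le1/16$ and $|\kappa-\kappa_0|\le1/64$. We remove the common penalty by working with

$$\mathfrak U_\kappa h=\mathfrak T_\kappa h+8\gamma\kappa\mathbf 1 .$$

Its fixed point $h^\star=v^\star+8\gamma\kappa H\mathbf 1$ has the same gaps and greedy policies as $v^\star$. We allow rewards of magnitude $\mathcal O(1/\gamma)$ during the construction. At the end, a map $r\mapsto\frac12+c_\gamma r$ with $c_\gamma>0$ sends them into $[\frac14,\frac34]$ and multiplies all gaps and losses by $c_\gamma$.

A *wire* is a pair of states. It *carries* $x$ when their values are $2+x$ and $2-x$. We use three kinds of states.

- A *source* has a target value $c+\beta(\kappa-\kappa_0)$ with $-16\le\beta\le\gamma$. There are always four *floors*, with target $0$, and one *clock*, with target $\frac12-16(\kappa-\kappa_0)$. All other targets lie in $[1,\,8+16/\gamma]$.
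- A *gate* reads at most two wires, carrying $x$ and $x'$. It has two *forms* $\ell$ and $\ell'$, each of the type $c+\alpha x+\alpha'x'$ with $|c|\le4$ and $|\alpha|,|\alpha'|\le\gamma/24$.
- A *probe* has an order $k\geq 1$, with $(k+4)\kappa\le15/16$, and an offset $o\in[-1,0]$.

A vector $h$ is *admissible* if every source has its target value and every other state has a value in $[\frac34,4]$. Let $X_k(h)$ be the sum of the $k$ smallest numbers $h_s-1$ over the states $s$ that are not sources.

**Lemma 3.3.** *Given such states, one can add auxiliary sources, in number linear in the number of states plus the largest order, and give each state two actions that do not depend on $\kappa$. In either model, this can be done so that the following holds for every admissible $h$.*

1. *At a source, $(\mathfrak U_\kappa h)_s$ is its target.*
2. *At a probe, $(\mathfrak U_\kappa h)_s=2+\gamma\kappa\,(X_k(h)-o)$, provided that at least $k$ non-source states have values below $1$.*
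3. *At a gate whose wires carry values with $|\ell-\ell'|\le8\gamma\kappa$, we have $(\mathfrak U_\kappa h)_s=\max\{\ell,\ell'\}$. The gap $g_{s,2}$ is $\ell'-\ell$ in the SA-rectangular model and $2(\ell'-\ell)$ in the S-rectangular model.*
4. *At such a gate, playing action 2 with probability $d$ loses at least $|\ell-\ell'|/4$ in the update if $d\le\frac14$ and $\ell'>\ell$, or if $d\ge\frac14$ and $\ell'<\ell$.*

Gates use the agent's choice to produce convex functions of the values. Probes use nature's choice of receivers to produce concave ones.

### 3.2 Lower Bounds

An *$\epsilon$-cover* is a set of policies that contains, for every budget $\kappa$, a policy with $\rho(\pi,\kappa)\ge\rho^\star(\kappa)-\epsilon$. A policy may be reused on distant parts of the path, so a lower bound on covers is stronger than a lower bound on the number of policy changes.

**Theorem 3.4.** *In either model:*

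1. *For $\epsilon>0$, every RMDP has an $\epsilon$-cover of size at most $1+H/\epsilon$.*
2. *There is a constant $C_\gamma$ such that, for all integers $m,n\ge2$, some RMDP with $A=2$, $S=\mathcal O(mn)$, and uniform $p_0$ has no $\epsilon$-cover of size less than $m^n$ for any $0\le\epsilon\le(C_\gamma mn)^{-n-1}$.*

The construction has $n$ layers, and each extracts one $m$-ary digit of the budget. A probe reaches a state only after nature has filled every lower state, so the budget, and with it the strength of the probe, is limited by the number of lower states. We arrange that only three states per layer are low at any one time, however large $m$ is. Each layer then multiplies the number of policies by $m$ while shrinking the gaps by only $\mathcal O(mn)$.

**Corollary 3.5.** *An exact cover can require $2^{\Omega(S)}$ policies. For every $\delta\in(0,1)$ and all sufficiently small $\epsilon$, some RMDP with two actions and $(\log 1/\epsilon)^{\mathcal O(1/\delta)}$ states has no $\epsilon$-cover of size less than $\epsilon^{-1+\delta}$.*

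In particular, no bound of the form $\mathrm{poly}(S,A,H)\,\epsilon^{-c}$ with $c<1$ is possible. On the other hand, by (5) and monotonicity, the optimal policies on a grid of spacing $\epsilon/(SH^2)$ form an $\epsilon$-cover. Grid search thus has the best possible exponent.

A long path might still allow fast answers to specific questions. The next theorem rules this out for the most basic one, unless P = NP.

**Theorem 3.6.** *In either model, the following problem is NP-hard. Given a rational RMDP with discount factor $\gamma$, two actions, and uniform $p_0$, together with a state $s$ and an interval of budgets, decide whether an optimal policy plays action 2 in $s$ with positive probability for some budget in the interval.*

## 4 Computing the Robustness Path in Smoothed Polynomial Time

The instances of Section 3 rely on finely tuned rewards, and this section shows that such tuning is necessary. Section 4.1 describes the pieces of the path, and Section 4.2 gives the algorithm.

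An RMDP is *$\phi$-smooth* if its rewards are independent and each has a unimodal density on $[0,1]$ bounded by $\phi$. Unimodal means that the superlevel sets are intervals. The densities and all other data are arbitrary. For example, an adversary may choose an interval of length $1/\phi$ for each reward, from which the reward is drawn uniformly. The rewards are distinct almost surely, and we assume this below.

### 4.1 Properties of the Robustness Path

The first bound does not depend on the shape of the ambiguity sets. In the SA-rectangular model, a *switch* is a triple $(s,a,\kappa)$ with $g_{s,a}=0$ at $(\kappa,v^\star(\kappa))$. On an interval without switches, the optimal action of every state is unique and constant.

**Theorem 4.1.** *The expected number of switches of a $\phi$-smooth SA-rectangular RMDP is at most $2\phi SAH$. This remains true if the $L_\infty$ balls are replaced by any nonempty compact subsets of $\Delta^S$ that increase with $\kappa$ and make $\sigma_{s,a}(\kappa,v)$ continuous in $\kappa$.*

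To describe the value function and the randomized policies, we must also follow nature. In the S-rectangular model, each state has a unique allocation with

$$
\sum_a\xi_{s,a}=\kappa,\qquad q_{s,a}(\xi_{s,a},v^\star)\le v^\star_s,\quad\text{with equality if }\xi_{s,a}>0 \tag{7}
$$

(see Lemma A.1). We call an action *active* if $\xi_{s,a}>0$. In the SA-rectangular model, we call an action active if it is optimal.

The *basis* at $\kappa$ consists of the ordering of $v^\star(\kappa)$ and the set of active actions. In the S-rectangular model it also records, for each active action, which of the open intervals cut out by the knots contains $\xi_{s,a}$. The basis is undefined if two values tie, if an SA-rectangular state has two optimal actions, or if a positive $\xi_{s,a}$ is a knot. A *breakpoint* is a budget with no neighborhood on which the basis is defined and constant.

**Lemma 4.2.** *Consider an open interval without breakpoints, and let $p_{s,a}(\xi)$ be the greedy distributions for its ordering.*

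1. *In the SA-rectangular model, $v^\star(\kappa)=(I-\gamma P(\kappa))^{-1}r$, where $P(\kappa)$ and $r$ collect $p_{s,a}(\kappa)$ and $r_{s,a}$ for the active actions.*
2. *In the S-rectangular model, $(v^\star,\xi)$ is an analytic, nonsingular solution of the bilinear system*
$$r_{s,a}+\gamma\,p_{s,a}(\xi_{s,a})^\mathsf Tv=v_s\quad(a\text{ active}),\qquad\sum_{a\text{ active}}\xi_{s,a}=\kappa.$$
*With $c_{s,a}=-\partial q_{s,a}/\partial\xi$, the policy $\pi_{s,a}\propto\prod_{a'\ne a}c_{s,a'}$, where $a$ and $a'$ range over the active actions, is optimal.*

Computing the path therefore amounts to finding the breakpoints and the bases between them. To certify a basis, let $\Lambda=4SH^2$, and define the *margin* $\mu(\kappa,v)$ as the smallest of the following numbers:

- $|v_i-v_j|$ for $i\ne j$;
- in the SA-rectangular model, $|g_{s,a}|$ for all $(s,a)$;
- in the S-rectangular model, $\Lambda|\kappa-b|$ for every knot $b$ of every $(s,a)$, and $|g^b_{s,a}|$ for every such knot with $b<\kappa$.

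**Lemma 4.3.** *If $\mu(\kappa,v^\star(\kappa))>\Lambda w$, then $[\kappa-w,\kappa+w]$ contains no breakpoint. Its basis is determined by the ordering of $v^\star(\kappa)$ and the signs of the gaps.*

The next two lemmas show that small margins are rare. Along a one-parameter family of RMDPs, a *tie* is a parameter value together with a pair $\{i,j\}$ such that $v^\star_i=v^\star_j$.

**Lemma 4.4.** *In a $\phi$-smooth RMDP of either model:*

1. *As $\kappa$ ranges over $[0,\bar\kappa]$, the expected number of ties is at most $\phi S^2AH$.*
2. *If $\kappa$ is fixed and one reward ranges over a fixed interval $J\subseteq[0,1]$, the expected number of ties is at most $\phi S^2AH\,|J|$.*
3. *For fixed $\kappa$ and $i\neq j$, we have $\mathbb P[\,|v^\star_i-v^\star_j|\le\zeta\,]\le8\phi AH\zeta$.*

**Lemma 4.5.** *Fix $\kappa,s,a$, and evaluate the gaps at $v^\star(\kappa)$. In the SA-rectangular model, $\mathbb P[\,|g_{s,a}|\le\zeta\,]\le6\phi H\zeta$. In the S-rectangular model, the probability that the values are distinct and $|g^b_{s,a}|\le\zeta$ for some knot $b<\kappa$ is at most $6\phi H\zeta\,(2S+S^2AH)$.*

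### 4.2 Bisection Algorithm

Algorithm 1 solves the RMDP approximately at the midpoint of an interval. It then either certifies a basis for the whole interval or splits it. Every quantity it needs is a nature response or a Bellman update, so the quasi-linear methods of Behzadian, Petrik, and Ho (2021) apply.

---

**Algorithm 1** Bisection method for the robustness path

**Input:** an RMDP and a precision $\eta\in(0,1)$.

Start with a queue that contains $[0,\bar\kappa]$. While the queue is not empty:

1. Remove an interval $[\kappa-w,\kappa+w]$.
2. By value iteration, compute $\hat v$ with $\|\hat v-v^\star(\kappa)\|\le\Lambda w/2$.
3. If $\mu(\kappa,\hat v)>2\Lambda w$, output the interval with the basis given by the ordering and the signs of the gaps at $\hat v$.
4. Otherwise, if $2w\le\eta$, output the interval as *unresolved*.
5. Otherwise, add its two halves to the queue.

---

**Theorem 4.6.** *For $\phi$-smooth RMDPs, the following holds with $N=\mathcal O(\phi S^3AH^3)$ in the SA-rectangular model and $N=\mathcal O(\phi S^4A^3H^4)$ in the S-rectangular model.*

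1. *The expected number of breakpoints is at most $N$. In the SA-rectangular model it is also at most $3\phi S^2AH$.*
2. *Every basis that Algorithm 1 outputs is correct on its whole interval. The expected number of unresolved intervals, each of length at most $\eta$, is at most $N$.*
3. *In expectation, the algorithm processes $\mathcal O(N\log(A/\eta))$ intervals. Each takes $\mathcal O(H\log(2/\eta))$ applications of $\mathfrak T_\kappa$ and one evaluation of the margin.*

The expected number of arithmetic operations is thus polynomial in $S,A,H,\phi$, and $\log(1/\eta)$. The last theorem shows that the exponent of $\phi$ cannot be lowered and that Theorem 4.1 is nearly tight.

**Theorem 4.7.** *Fix a rational $\gamma\in(0,1)$ and $\delta\in(0,1)$. There is a constant $C$ with the following properties.*

1. *In either model and for every $\phi\ge C$, some $\phi$-smooth RMDP with $A=2$ and $S\le(\ln\phi)^C$ has at least $\phi^{1-\delta}$ breakpoints almost surely.*
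2. *Let $A$ be even, $\phi\ge4$, and $x=\phi A/\ln(4S)$. If $x\ge C$ and $S\ge(\ln x)^C$, then some $\phi$-smooth SA-rectangular RMDP with $S$ states and $A$ actions has at least $Sx^{1-\delta}/4$ switches in expectation.*

## 5 Conclusion

The efficiency of the homotopy method for one Bellman update does not carry over to the whole RMDP in the worst case. The exact robustness path is exponentially long and NP-hard to query, and no method improves on the exponent of grid search. After a perturbation of the rewards, the path is short and can be computed to high precision. Its length is then linear in the inverse noise level, and this exponent is optimal.

We have not optimized the powers of $S$, $A$, and $H$ in Theorem 4.6, and we have not evaluated Algorithm 1 numerically. Our lower bounds fix the discount factor, so the optimal dependence on $H$ remains open. It also remains to analyze S-rectangular paths for curved ambiguity sets.

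# A Technical Results and Proofs

## A.1 Proofs of Results in Section 3

*Proof of Lemma 3.2.* For a feasible $p$, we have $(p-\bar p)^\mathsf Th=\sum_i(p_i-\bar p_i)(h_i-\nu)$. The $i$-th term is at least $\xi(h_i-\nu)$ on $\mathcal R$, at least $-\xi(h_i-\nu)$ on $\mathcal D$, and at least $0$ elsewhere. Taking $\xi$ from each donor and giving $\xi$ to each receiver is feasible and attains these bounds. $\square$

*Proof of Lemma 3.3.* Below, "const" denotes a number that depends on none of $\kappa$, $\xi$, and $h$. The reward of the action sets it to the required value, and all these rewards are $\mathcal O(1/\gamma)$. The clock has value $h_{\rm c}\in[\frac14,\frac34]$, so the floors and the clock are five lowest states.

*Sources.* A source with drift $\beta$ moves deterministically to a source with the constant target $8-\beta/\gamma$. In particular, all constant sources move to the source with target $8$, which moves to itself. Lemma 3.2, with one floor as the receiver and $\nu=0$, gives
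$$q(\kappa,h)+8\gamma\kappa=r+(1-\kappa)(8\gamma-\beta)+8\gamma\kappa=\text{const}+\beta\kappa .$$

*Probes.* Put mass $1/16$ on a source with target $h_{\rm c}+3+o$, and divide the rest equally among $k+4$ sources with target $1$. The latter are shared by all probes. Then $\bar p^\mathsf Th=\text{const}-\kappa$.

Apply Lemma 3.2 with these $k+5$ states as donors. The receivers are the floors, the clock, and the $k$ lowest non-source states, and $\nu<1$ is the largest value of a receiver. The donor values exceed the receiver values in total by
$$(k+4)+(h_{\rm c}+3+o)-h_{\rm c}-(k+X_k)=7+o-X_k .$$
Hence $q(\kappa,h)+8\gamma\kappa=\text{const}+\gamma\kappa(X_k-o)$.

At sources and probes, action 2 has the same transitions as action 1 and a reward smaller by $24$. Since $\gamma(\max_ih_i-\min_ih_i)<24$, we have $q_{s,2}(0,h)<q_{s,1}(\kappa,h)$. The update in both models is therefore $q_{s,1}(\kappa,h)$, which proves claims 1 and 2.

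*Gates.* By adding a constant wire if necessary, assume that the gate reads exactly two wires. The *plain* action for a form $f=c+\alpha x+\alpha'x'$ puts masses $\frac14\pm\frac{\alpha}{2\gamma}$ on the first wire and $\frac14\pm\frac{\alpha'}{2\gamma}$ on the second. The *clocked* action uses $\frac18$ in place of $\frac14$ and puts mass $\frac12$ on the clock. If $|\alpha|,|\alpha'|\le\gamma/8$, all these masses are at least $1/16\ge\kappa$.

Apply Lemma 3.2 with the four wire states as donors, the floors as receivers, and $\nu=h_{\rm c}$. The donor values sum to $8$, and $\gamma h_{\rm c}/2=\text{const}-8\gamma\kappa$. With suitable rewards, we obtain for $\xi\le\kappa$
$$q(\xi,h)+8\gamma\kappa=\begin{cases}f+8\gamma(\kappa-\xi)&\text{for the plain action},\\ f-8\gamma\xi&\text{for the clocked action}.\end{cases}$$

In the SA-rectangular model, use the plain actions for $\ell$ and $\ell'$. Playing action 2 with probability $d$ then yields $\ell+d(\ell'-\ell)$.

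In the S-rectangular model, use the plain action for $\ell$ and the clocked action for $2\ell'-\ell$. Nature spends its whole budget. If it gives $\xi$ to action 2, the two actions yield $\ell+8\gamma\xi$ and $2\ell'-\ell-8\gamma\xi$. Minimizing over $\xi\in[0,\kappa]$ shows that probability $d$ yields
$$\ell+2d(\ell'-\ell)-8\gamma\kappa\,(2d-1)_+ .$$
When $|\ell'-\ell|\le8\gamma\kappa$, this is maximized at $d=0$ or $d=\frac12$, with maximum $\max\{\ell,\ell'\}$. Claims 3 and 4 follow from these expressions. $\square$

*Proof of Theorem 3.4.* For claim 1, note that $\rho^\star$ is continuous and non-increasing with values in $[0,H]$. For each integer $k\ge0$ with $\rho^\star(\bar\kappa)+k\epsilon\le\rho^\star(0)$, let $\kappa^{(k)}$ be the largest budget at which $\rho^\star$ equals $\rho^\star(\bar\kappa)+k\epsilon$. Let $\pi_k$ be optimal there. Given $\kappa$, take the largest $k$ with $\rho^\star(\bar\kappa)+k\epsilon\le\rho^\star(\kappa)$. Then $\kappa\le\kappa^{(k)}$, so
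$$\rho(\pi_k,\kappa)\ge\rho(\pi_k,\kappa^{(k)})>\rho^\star(\kappa)-\epsilon.$$

We prove claim 2 in four steps.

*Step 1: the instance.* Let
$$\kappa_0=\frac1{40n},\qquad \lambda=\frac{\gamma^2\kappa_0}{576\,m},\qquad u_j=\lambda^j,\qquad \kappa\in\Big[\kappa_0,\tfrac76\kappa_0\Big].$$
There are wires $1,\dots,n$. When wire $j$ carries $x_j$, write $y_j=\gamma x_j/(48u_j)$. Layer $j$ consists of gates $(j,i)$, for $i=0,\dots,m+1$, with the forms
$$\ell=1+u_j\big(y_j-i-\tfrac32\big),\qquad \ell'=1+u_j\big(-2(y_j-i)-3\big).$$
Their coefficients on $x_j$ are $\gamma/48$ and $-\gamma/24$.

Wire 1 consists of the sources $2\pm\gamma(\kappa-\kappa_0)$. For $j<n$, wire $j+1$ consists of two probes. The first has order $3j-2$ and offset $-3\sum_{l<j}u_l-\frac32u_j$. The second has order $3j-1$ and offset $-3\sum_{l<j}u_l-\frac52u_j$. All restrictions of Section 3.1 hold, and $S=\mathcal O(mn)$.

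*Step 2: the budgets.* Given digits $k_1,\dots,k_n\in\{1,\dots,m\}$, define continuous functions of $\kappa$ by
$$y_1=12m\,\frac{\kappa-\kappa_0}{\kappa_0},\qquad z_j=y_j-k_j,\qquad y_{j+1}=12m\,\frac{\kappa}{\kappa_0}\,z_j. \tag{8}$$
The range of $y_1$ is $[0,2m]$. Hence there is a closed interval $I(k_1)$ on which $z_1$ has range exactly $[-\frac16,\frac16]$. On this interval the range of $y_2$ contains $[0,2m]$.

Repeating the argument gives nested closed intervals $I(k_1,\dots,k_j)$ on which $z_j$ has range $[-\frac16,\frac16]$. Intervals of distinct strings of equal length are disjoint, because at the first differing digit $y_j$ lies in disjoint ranges.

*Step 3: the fixed point.* Take $\kappa\in I(k_1,\dots,k_n)$. Define $h$ by giving each source its target, letting wire $j$ carry $48u_jy_j/\gamma$ with $y_j$ from (8), and giving each gate the larger of its two forms. This vector is admissible. At gate $(j,i)$,
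$$\ell-\ell'=u_j\big(3(y_j-i)+\tfrac32\big)\quad\text{is}\quad\ge u_j\ \text{ if } i\le k_j,\qquad\le-u_j\ \text{ if } i>k_j. \tag{9}$$
Also $|\ell-\ell'|\le5m\lambda\le8\gamma\kappa$. By Lemma 3.3, $\mathfrak U_\kappa h$ agrees with $h$ at all sources and gates.

The quantity $(h_{(j,i)}-1)/u_j$ is negative for exactly three indices, namely $i=k_j,\ k_j+1,\ k_j-1$. Its values there are
$$z_j-\tfrac32\ \le\ -2z_j-1\ \le\ z_j-\tfrac12 .$$
They lie in $[-\frac53,-\frac13]$, and their partial sums are $z_j-\frac32$, $-z_j-\frac52$, and $-3$. Since $\lambda<1/5$, the three low states of layer $j$ lie below those of layer $j+1$. No other non-source state has a value below $1$. Therefore
$$X_{3j-2}=-3\sum_{l<j}u_l+u_j\big(z_j-\tfrac32\big),\qquad X_{3j-1}=-3\sum_{l<j}u_l-u_j\big(z_j+\tfrac52\big).$$
The probes of wire $j+1$ thus return $2\pm\gamma\kappa u_jz_j$. By (8) and the choice of $\lambda$, we have $\gamma\kappa u_jz_j=48u_{j+1}y_{j+1}/\gamma$. Hence $\mathfrak U_\kappa h=h$, and so $h=h^\star$.

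*Step 4: the cover.* Choose one budget for each of the $m^n$ strings. Suppose that two strings have $k_j<k'_j$. By (9), the difference $\ell-\ell'$ at gate $(j,k'_j)$ has opposite signs at their budgets, with magnitude at least $u_n$. By claim 4 of Lemma 3.3 and (3), every policy loses at least $c_\gamma u_n/(4S)$ in return at one of the two budgets. For a suitable $C_\gamma$,
$$(C_\gamma mn)^{-n-1}<\frac{c_\gamma u_n}{4S}. \tag{10}$$
No policy is therefore $\epsilon$-optimal at two of the chosen budgets. $\square$

*Proof of Corollary 3.5.* For the first claim, take $m=2$. For the second, let $c=\lceil1/\delta\rceil$ and $m=n^c$, and take the largest $n$ with $(C_\gamma n^{c+1})^{n+1}\le1/\epsilon$. As $\epsilon\to0$, we have $\ln(1/\epsilon)=(c+1+o(1))\,n\ln n$, while $\ln m^n=c\,n\ln n$. The claim follows from $c/(c+1)>1-\delta$ and $S=\mathcal O(n^{c+1})$. $\square$

*Proof of Theorem 3.6.* We reduce from 3SAT with $n$ variables.

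*Step 1: a program with one real input.* For $w_0\in[-1,1]$, let $t_1=w_0$ and $t_{j+1}=\max\{2t_j-1,\,-2t_j-1\}$. Give variable $j$ the value $t_j$ and its negation the value $-t_j$. Let $F(w_0)$ be the minimum, over the clauses, of the largest value of a literal in the clause.

If $F(w_0)>0$, the signs of the $t_j$ give a satisfying assignment. Conversely, given a satisfying assignment, set $t_{n+1}=0$ and $t_j=\pm(1+t_{j+1})/2$ with the corresponding signs. Each $t_j$ is then an odd multiple of $2^{j-n-1}$, so $F(t_1)\ge2^{-n}$.

We can compute $-F$, and then $w_G=\max\{2^{-n-1},F\}$, with polynomially many instructions $w_l=\max\{f_l,f'_l\}$, for $l=1,\dots,G$, where $G\ge2$. Each instruction involves at most two earlier variables. The functions $f_l,f'_l$ are affine, with coefficients in $[-2,2]$ and values in $[-3,3]$, and all $w_l$ lie in $[-1,1]$.

*Step 2: the instance.* Let
$$\kappa_0=\frac1{40G},\quad\lambda=\frac{\gamma^2\kappa_0}{48},\quad\omega=\frac{\gamma\lambda^G2^{-n}}{20H},\quad u_l=\gamma\omega\lambda^l,\quad e_l=\frac{u_l}{\gamma\kappa_0}=\frac{\gamma u_{l-1}}{48},\quad\theta=\frac1{8G^2}.$$
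These numbers have polynomial length, and $\omega\le\theta$. The budgets are $\kappa=\kappa_0+\omega w_0$ for $w_0\in[-1,1]$.

Wire $l$ is meant to carry $u_lw_l$, and we read $f_l,f_l'$ as affine functions of what the earlier wires carry. Wire 0 consists of the sources $2\pm\gamma(\kappa-\kappa_0)$. For each $l\ge1$, add the following states.

- The first state of wire $l$ is a gate with forms $2+u_lf_l$ and $2+u_lf'_l$.
- *Group* $l$ consists of four gates, each with two equal forms. These forms are
$$1-2l\theta-e_lf_l,\qquad 1-2l\theta-e_lf'_l,\qquad 1-(2l-1)\theta+e_lf_l,\qquad 1-(2l-1)\theta+e_lf'_l .$$
- The second state of wire $l$ is a probe of order $4(G-l)+1$ with offset $o=-2l\theta-\sum_{l'>l}(8l'-2)\theta\in[-1,0]$.

All coefficients on the wires are at most $2e_l/u_{l-1}=\gamma/24$ in magnitude, and the other restrictions of Section 3.1 hold.

*Step 3: an approximate fixed point.* Let $h$ give all sources, wires, and groups their intended values. It is admissible, and the two forms of a gate differ by at most $6u_l\le8\gamma\kappa$. Hence $\mathfrak U_\kappa h$ agrees with $h$ at all sources and gates.

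Since $3e_l<\theta/2$, the lowest $4(G-l)+1$ non-source states are the groups $l'>l$ together with one state of value $1-2l\theta-e_lw_l$. The terms in $f_{l'}$ and $f'_{l'}$ cancel within each complete group. The probe of wire $l$ therefore returns $2-\gamma\kappa e_lw_l$. This differs from its intended value $2-u_lw_l$ by at most $\omega e_l\le\omega^2$. By contraction, $\|h^\star-h\|\le H\omega^2$ for every budget in the interval.

*Step 4: the decision.* Let $s$ be the first state of wire $G$, so that $\ell=2+u_G2^{-n-1}$ and $\ell'=2+u_GF$. Note that $u_G2^{-n-1}=10H\omega^2$.

If the formula is satisfiable, then $\ell'-\ell\ge10H\omega^2$ for some budget. Playing only action 1 loses this much in the update at $h$, and hence at least $8H\omega^2$ at $h^\star$. By (3), every optimal policy plays action 2 with positive probability.

If the formula is unsatisfiable, then $g_{s,2}\le-10H\omega^2$ at $h$ for every budget in the interval. The gap is still negative at $h^\star$, so no optimal policy plays action 2. $\square$

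## A.2 Proofs of Results in Section 4

We use the indicatrix theorem of Banach (1925): if $\psi$ is continuous on a compact interval, then $\int_{\mathbb R}\#\psi^{-1}(t)\,dt$ equals the total variation of $\psi$.

**Lemma A.1.** *Suppose that the rewards are distinct, and evaluate the gaps at $v^\star(\kappa)$. In both models, $v^\star_s$ lies between the two terms of each gap in (6). In the S-rectangular model, (7) has a unique solution, and at most one active action in each state has a response with slope zero. Moreover, $g^b_{s,a}>0$ implies $\xi_{s,a}>b$, and $g^b_{s,a}<0$ implies $\xi_{s,a}<b$ or $\xi_{s,a}=b=0$.*

*Proof.* In the SA-rectangular model, $v_s^\star$ is the maximum of the two terms.

For the S-rectangular model, drop $s$ and $v^\star$ from the notation. Let $u=v^\star_s$, and let $a^\star$ be the action with the largest reward. The minimum of $q_a$ is $r_a+\gamma\min_iv_i^\star\le u$, and this inequality is strict for $a\ne a^\star$. For such $a$, convexity shows that $q_a$ is strictly decreasing wherever it is at least $u$. Thus (7) determines $\xi_a$ for $a\ne a^\star$, and hence also $\xi_{a^\star}$. Only $a^\star$ can be active with slope zero.

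For existence, give each action the least budget with $q_a\le u$. By (2), the total is at most $\kappa$. If it is smaller, then the minimum of $q_{a^\star}$ equals $u$, since otherwise nature could push all actions below $u$. In that case, give the remainder to $a^\star$.

Suppose that $\xi_a\le b$. Then $q_a(b)\le u$. The other actions hold at least $\kappa-b>0$ in total. Any allocation of at most $\kappa-b$ among them therefore gives some active action no more than it has now, so $\tau_a(\kappa-b)\ge u$. Hence $g^b_a\le0$.

Suppose instead that $\xi_a\ge b$ and $\xi_a>0$. Then $q_a(b)\ge u$. The other actions hold at most $\kappa-b$, so $\tau_a(\kappa-b)\le u$. Hence $g_a^b\ge0$. The two cases are exhaustive and give the remaining claims. $\square$

The next lemma compares a gap with a threshold that does not depend on the action's own reward.

**Lemma A.2.** *Fix $s,a,\kappa$, and in the S-rectangular model also $b<\kappa$. Let $g$ be the corresponding gap at $v^\star(\kappa)$. There is a number $t$, not depending on $r_{s,a}$, with $|r_{s,a}-t|\le3H|g|$. In the SA-rectangular model, $t$ is continuous in $\kappa$ and has total variation at most $2H$.*

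*Proof.* Let $\tau(v)$ be the second term of the gap, and set $b=\kappa$ in the SA-rectangular model. Let $\mathfrak T'$ be $\mathfrak T_\kappa$ with coordinate $s$ replaced by $\tau$. It is a monotone $\gamma$-contraction that does not involve $r_{s,a}$. Let $v'\in[0,H]^S$ be its fixed point, and set
$$t=v'_s-\gamma\,\sigma_{s,a}(b,v').$$
By Lemma A.1, $\|\mathfrak T'v^\star-v^\star\|\le|g|$, so $\|v^\star-v'\|\le H|g|$. The gap evaluated at $v'$ equals $r_{s,a}-t$, and gaps are $2$-Lipschitz in $v$. Hence $|r_{s,a}-t|\le|g|+2H|g|$.

In the SA-rectangular model, $v'$ is continuous and non-increasing in $\kappa$. So is $\sigma_{s,a}(\kappa,v'(\kappa))$. Both take values in $[0,H]$, which bounds the variation of $t$. $\square$

*Proof of Theorem 4.1.* Fix $(s,a)$ and condition on all other rewards. By Lemma A.2, a switch $(s,a,\kappa)$ requires $t(\kappa)=r_{s,a}$. The density of $r_{s,a}$ is at most $\phi$, so the indicatrix theorem bounds the expected number of such budgets by $2\phi H$. Now sum over $(s,a)$. The SA-rectangular cases of Lemmas A.1 and A.2 use only contraction, monotonicity, and continuity, so the argument also covers the general sets. $\square$

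*Proof of Lemma 4.2.* Claim 1 is the Bellman equation. For claim 2, the system restates (7), and each $p_{s,a}$ is affine on the interval specified by the basis.

By Lemma A.1, the policy $\pi$ is well defined. The product $\pi_{s,a}c_{s,a}$ has the same value $\chi_s\ge0$ for all active $a$. For any allocation $\xi'\in\Xi_\kappa$, convexity gives
$$\sum_a\pi_{s,a}\,q_{s,a}(\xi'_a,v^\star)\ \ge\ v^\star_s-\chi_s\sum_{a\text{ active}}(\xi'_a-\xi_{s,a})\ \ge\ v_s^\star .$$
Hence $\pi$ is optimal.

A vector $(\dot v,\dot\xi)$ in the kernel of the Jacobian satisfies $\gamma p_{s,a}^\mathsf T\dot v-c_{s,a}\dot\xi_{s,a}=\dot v_s$ and $\sum_a\dot\xi_{s,a}=0$. Averaging with the weights $\pi_{s,a}$ gives $\dot v=\gamma P\dot v$ for a stochastic matrix $P$, so $\dot v=0$. At most one $c_{s,a}$ per state vanishes, so $\dot\xi=0$ as well.

Finally, $v^\star$ is continuous in $\kappa$, and so is $\xi$, as the unique solution of (7). The analytic implicit function theorem completes the proof. $\square$

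*Proof of Lemma 4.3.* Let the budget move by at most $w$. By (5), each difference of values moves by at most $2SH^2w$. Each gap, with $b$ fixed, moves by at most $2SH^2w+2SHw\le\Lambda w$. The ordering, and with it the knots, therefore stays the same, and the gaps keep their signs. This settles the SA-rectangular case.

In the S-rectangular case, the budget also crosses no knot. Lemma A.1 fixes the position of $\xi_{s,a}$ relative to each knot below the budget, and $\xi_{s,a}$ is smaller than each knot above it. Because the hypothesis is strict, the argument applies to a slightly larger interval, so the endpoints are not breakpoints either. $\square$

*Proof of Lemma 4.4.* Fix a pair $\{i,j\}$. For claim 2, name the states so that the varying reward does not belong to state $i$. Write $r_{i,a}=t+x_a$ with $x_1=0$. If $f_a$ is the density of $r_{i,a}$, then $(t,x_2,\dots,x_A)$ has density $f(t,x)=\prod_af_a(t+x_a)$. We first show that
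$$\int\sup_tf(t,x)\,dx\ \le\ A\phi. \tag{11}$$

Write $f_a=\int_0^\phi\mathbb 1_{J_a(y)}\,dy$, where $J_a(y)=\{f_a>y\}$ is an interval and $\int_0^\phi|J_a(y)|\,dy=1$. A line in direction $\mathbf 1$ that meets the box $\prod_aJ_a(y_a)$ meets one of the $A$ lower faces of its closure. The map $r_{i,\cdot}\mapsto x$ preserves the volume of each face. The set of $x$ whose line meets the box therefore has volume at most $\sum_a\prod_{a'\ne a}|J_{a'}(y_{a'})|$. Integrating over $y\in[0,\phi]^A$ gives (11).

Next, consider the Bellman equations of the states other than $i$, with $v_i$ replaced by $v_j$. They define a monotone $\gamma$-contraction that does not involve the rewards of state $i$. Let $v'\in[0,H]^S$ be its fixed point, extended by $v'_i=v'_j$. Let $B(v)$ be the update of state $i$ with rewards $x_a$, so that $(\mathfrak T_\kappa v)_i=t+B(v)$. The number $\psi=v'_j-B(v')$ does not depend on $t$.

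If $|v^\star_i-v^\star_j|\le\zeta$, then $v^\star$ satisfies the modified equations up to an error of $\zeta$. Hence $\|v^\star-v'\|\le(H+1)\zeta\le2H\zeta$. Since $t=v^\star_i-B(v^\star)$, it follows that
$$|t-\psi|\le4H\zeta.$$
Together with (11), this proves claim 3.

With $\zeta=0$, a tie requires $\psi=t$. As $\kappa$ varies, $v'_j$ and $B(v')$ are continuous and non-increasing, and each changes by at most $H$. As the reward in claim 2 varies, both are $H$-Lipschitz. The total variation of $\psi$ is therefore at most $2H$ in claim 1 and $2H|J|$ in claim 2.

By the indicatrix theorem and (11), the expected number of ties of the pair is at most $A\phi$ times this bound. Summing over at most $S^2/2$ pairs proves both claims. $\square$

**Lemma A.3.** *Along a continuous one-parameter family with fixed nominal transitions and $Z$ ties, a pair $(s,a)$ has at most $2S+Z$ different knots over all parameters with distinct values.*

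*Proof.* The only knots that vary are those determined by the sets $\mathcal L_k$, one for each $k$. The set $\mathcal L_k$ can change only where $v_{(k)}=v_{(k+1)}$. At a given parameter, the number of such $k$ is at most the number of tied pairs. $\square$

*Proof of Lemma 4.5.* Condition on all rewards except $r_{s,a}$. By Lemma A.2, a fixed gap has magnitude at most $\zeta$ only if $r_{s,a}$ lies in a fixed interval of length $6H\zeta$. This proves the SA-rectangular claim.

In the S-rectangular model, the knots themselves depend on $r_{s,a}$. Let $J(y)$ be the superlevel intervals of its density, and let $Z(y)$ be the number of ties as $r_{s,a}$ ranges over $J(y)$. By Lemma A.3, the values $r_{s,a}\in J(y)$ for which the event occurs have Lebesgue measure at most $6H\zeta\,(2S+Z(y))$. By claim 2 of Lemma 4.4, the probability of the event is at most
$$\int_0^\phi6H\zeta\,\big(2S+\phi S^2AH\,|J(y)|\big)\,dy=6\phi H\zeta\,(2S+S^2AH).\qquad\square$$

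*Proof of Theorem 4.6.* Replacing $v^\star(\kappa)$ by $\hat v$ changes each difference of values and each gap by at most $\Lambda w$. If either of the two margins exceeds $2\Lambda w$, then the two vectors have the same ordering, knots, and signs of gaps, and the margins differ by at most $\Lambda w$. By Lemma 4.3, every basis that is output is correct. Moreover, an interval fails the test only if it is *bad*, meaning that $\mu(\kappa,v^\star(\kappa))\le3\Lambda w$ at its midpoint.

Consider all $\bar\kappa/(2w)$ dyadic intervals of one half-width $w$, and put $\zeta=3\Lambda w$. In the SA-rectangular model, Lemmas 4.4 and 4.5 show that each interval is bad with probability $\mathcal O(\phi S^2AH\zeta)$. The expected number of bad intervals is thus $\mathcal O(\phi S^3AH^3)$.

In the S-rectangular model, a difference of values or a gap makes an interval bad with probability $\mathcal O(\phi S^3A^2H^2\zeta)$. This contributes $\mathcal O(\phi S^4A^3H^4)$ bad intervals in expectation. Every other bad interval has its midpoint within $3w$ of a knot. Each knot accounts for at most four midpoints. By Lemma A.3 and claim 1 of Lemma 4.4, these intervals number at most $4SA\,(2S+\phi S^2AH)$ in expectation, which is of lower order because $\phi\ge1$.

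In both models, then, the expected number of bad intervals is at most $N$ at every level. There are $\mathcal O(\log(A/\eta))$ levels, and every processed interval except the first is a half of a bad one. Value iteration from zero reaches the required accuracy in $\mathcal O(H\log(2/\eta))$ steps. This proves claims 2 and 3.

By Lemma 4.3, every interval that contains a breakpoint is bad. Any finite set of breakpoints lies in distinct intervals at all sufficiently fine levels. Fatou's lemma therefore bounds the expected number of breakpoints by $N$. In the SA-rectangular model, every breakpoint is the budget of a tie or a switch, so Lemma 4.4 and Theorem 4.1 give the bound $\phi S^2AH+2\phi SAH$. $\square$

*Proof of Theorem 4.7.* For a small $\beta>0$, take the instance of Corollary 3.5 with $\epsilon=H\beta$ and with $\delta/2$ in place of $\delta$. Its number of states is polylogarithmic in $1/\beta$, and $m^{n-1}\ge(2/\beta)^{1-\delta}$ when $\beta$ is small enough.

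By (9) and (10), the gap $g_{s,2}$ of gate $(n,2)$ takes values above $4\epsilon$ and below $-4\epsilon$ in each of the $m^{n-1}$ disjoint intervals $I(k_1,\dots,k_{n-1})$. Lowering each reward by at most $\beta$ changes $v^\star$ by at most $H\beta$, and changes the gap by at most $3H\beta$. After any such change, action 2 is therefore still active on an open part of each interval and inactive on another.

For claim 1, set $\beta=1/\phi$ and draw each reward uniformly from $[r-1/\phi,\,r]$, where $r$ is its original value. Each of the $m^{n-1}$ intervals then contains a breakpoint.

For claim 2, set $\beta=2/x$. For large $C$, the instance has at most $S/2$ states. Fill the remaining states with copies of gate $(n,2)$ in which both forms are raised by $1$. These copies have values near $2$, so they affect no probe, and they have the same gap as the original.

Replace each action by $A/2$ copies with independent rewards that are uniform on $[r-1/\phi,\,r]$. In the SA-rectangular model only the best copy matters. Its reward is below $r-\beta$ with probability
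$$(1-\phi\beta)_+^{A/2}\le e^{-\phi\beta A/2}=\frac1{4S}.$$
With probability at least $1/2$, this happens for none of the $2S$ original actions. In that event, each of at least $S/2$ states has a switch in each of the $m^{n-1}\ge x^{1-\delta}$ intervals. $\square$
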